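# A continuous knapsack problem with separable convex utilities: Optimal approximation ratios for a given number of evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well the continuous knapsack problem with $n$ separable convex utilities and integer bounds can be approximated from a limited number of function evaluations, when the utilities are known at their endpoints. For every integer $k\ge0$ and every $\eta>0$, a deterministic algorithm attains the ratio $\frac{k+1}{k+2}-\eta$ with $kn+2$ evaluations. A randomized one attains the expected ratio $\frac{4k+1}{4k+2}-\eta$ with $kn+O(1/\eta)$ expected evaluations. Both run in linear time for fixed $k$ and $\eta$, and both constants are best possible as $n\to\infty$. We also find the best constants when all upper bounds are at most $U$. This gives an approximation scheme with $O(n\min\{1/\epsilon,\sqrt{\ln U/\epsilon}\})$ evaluations, which is optimal for small $\epsilon$ when $n,U\ge3/\epsilon$. In addition, we show that the $1-e^{-1}$ guarantee stated by Levi, Perakis and Romero does not hold for their algorithm.

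*Keywords:* Knapsack; Convex utilities; Query complexity; Subsidies

## 1. Introduction

Problem (CKP) asks how to divide a capacity among $n$ items with convex utilities and individual upper bounds. Levi, Perakis and Romero [8] prove that it is NP-hard, give a greedy $1/2$-approximation, and state a guarantee of $1-e^{-1}$ for greedy with partial enumeration. Fully polynomial time approximation schemes (FPTAS) are also known. One follows from the framework of Halman et al. [4]. Malaguti et al. [11] give another, with running time $O(n^4/\epsilon^2)$, which Kovalev [6] accelerates. For utilities with two linear pieces, the first of them flat, Goldberg, Poss and Marmor [3] obtain time $O(n^2/\epsilon)$. For the special case of 0/1 knapsack, see [2] and its references.

A related literature replaces each function by a piecewise linear one. The sandwich method [1] does so with a number of evaluations that depends on the total increase in slope. Magnanti and Stratila [10] bound the number of pieces needed for a multiplicative approximation of a concave cost. To our knowledge, none of this work determines how many evaluations are needed to optimize (CKP). The question matters in the subsidy problem of [8], where an evaluation means assessing how one firm would respond to one level of funding.

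We make two contributions. First, we determine the best ratio attainable for large $n$ with a given number of evaluations per item. We do so for deterministic and for randomized algorithms, and for every bound $U$ on the integer upper bounds (Theorems 1–3). When $U$ is unrestricted, the values are as follows, up to an arbitrarily small loss and not counting evaluations at the endpoints.

| Evaluations per item | $0$ | $1$ | $2$ | $k$ |
|---|---|---|---|---|
| Deterministic | $1/2$ | $2/3$ | $3/4$ | $(k+1)/(k+2)$ |
| Randomized, in expectation | $1/2$ | $5/6$ | $9/10$ | $(4k+1)/(4k+2)$ |

A single evaluation per item therefore beats $1-e^{-1}$, in linear time. Letting $k$ grow gives an FPTAS whose number of evaluations is optimal up to a constant factor when $n,U\ge 3/\epsilon$ (Corollary 2). Second, we obtain the corresponding optimal deterministic guarantee for the market price in the subsidy problem (Theorem 4).

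The main idea is to choose the evaluation points for an item from a concave function that describes the *other* items. Our running times contain an additive term, polynomial in the inverse accuracy, whose degree we have not optimized. For small $n$, earlier schemes may thus be faster.

## 2. Problem formulation

Let $B$ and $1\le u_i\le B$ be integers, and let $f_i$ be a nonnegative convex function on $[0,u_i]$. The problem is

$$
\text{(CKP)}\qquad \mathrm{OPT}=\max\Big\{F(\mathbf x)=\sum_{i=1}^n f_i(x_i)\ :\ \sum_{i=1}^n x_i\le B,\quad 0\le x_i\le u_i\ \ \forall i\Big\}.
$$

By convexity, some extreme point is optimal. At an extreme point, at most one variable lies strictly between its bounds.

We begin with Theorem 2 of [8]. Its algorithm tries every sequence of $d=3$ items and fills them in that order. It then assigns the remaining capacity greedily, by decreasing rate $(f_i(u_i)-f_i(0))/u_i$.

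**Proposition 1.** *For every fixed $d\ge1$, the worst-case ratio of this algorithm is at most $1/2$. In particular, Theorem 2 of [8] is false as stated.*

**Proof.** Take an integer $q>d$ and let $B=q^2$. The items are:

- $q$ unit items, with upper bound $1$ and utility $x/q$;
- an item $A$, with upper bound $B$ and utility $x/B$;
- an item $A'$, with upper bound $B-d$ and utility $\max\{0,x-(B-d-1)\}$.

Filling the unit items and giving the rest to $A$ yields $2-1/q$.

Suppose a sequence contains $A$ or $A'$. The first of the two receives at least $B-d$ units and contributes at most $1$. The other $d$ units contribute at most $d/q$.

Suppose instead that the sequence contains only unit items. The rates satisfy $1/q>1/(B-d)>1/B$. So the greedy step fills the other unit items and gives $B-q\le B-d-1$ units to $A'$, for a total value of $1$.

The ratio is therefore at most $(q+d)/(2q-1)$, which tends to $1/2$. Adding a small constant makes the utilities positive without affecting the conclusion. □

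The argument in [8] bounds the value of the last greedy item by those of the three best full items in an optimal solution. This fails when the greedy item is not part of that solution. The $1/2$ guarantee in Theorem 1 of [8] is unaffected.

Two remarks fix our conventions.

**Remark 1.** As in [8], replacing $f_i$ by $\max\{f_i,f_i(0)\}$ makes it nondecreasing. We also subtract $f_i(0)$, which can only make a ratio harder to attain. Thus $f_i(0)=0$. We write $p_i=f_i(u_i)$ and discard items with $p_i=0$. For a set $S$ of items, $p(S)$ and $u(S)$ denote the corresponding sums, and $S$ is *feasible* if $u(S)\le B$.

**Remark 2.** The values $f_i(0)$ and $f_i(u_i)$ are part of the input. A *query* evaluates one $f_i$ at one point of $(0,u_i)$. Running times count queries, arithmetic operations and comparisons at unit cost. Throughout, $U\ge2$ is an integer with $u_i\le U$ for all $i$.

We now define the constants that govern the answer. An *$m$-partition* is a sequence

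$$0=a_0<y_1<a_1<\dots<y_m<a_m=U$$

in which the $y_j$ are integers and the $a_j$ are real. Its *costs* are

$$
c_j=\frac{y_j}{y_j-a_{j-1}}+\frac{y_j}{a_j-y_j}>1,\qquad j=1,\dots,m. \tag{1}
$$

Enlarging the interval around $y_j$ decreases $c_j$. Let

$$
D_m(U)=\min\sum_{j=1}^m c_j,\qquad R_m(U)=\min\Big(\sum_{j=1}^m\sqrt{c_j}\Big)^2,
$$

where the minima are over all $m$-partitions. For $m<U$ they are attained, since there are finitely many choices of the $y_j$ and a cost tends to infinity as an endpoint approaches $y_j$. For $m\ge U$ we set both to $\infty$.

**Proposition 2.** *Let $1\le m<U$. Then*

$$
D_m(U)=\min_{\substack{0<y_1<\dots<y_m<U\\ y_j\in\mathbb Z}}\Bigg\{\frac{U}{U-y_m}+\sum_{j=1}^{m-1}\frac{\sqrt{y_{j+1}}+\sqrt{y_j}}{\sqrt{y_{j+1}}-\sqrt{y_j}}\Bigg\}, \tag{2}
$$

$$
1\le\frac{D_m(U)}{m}\le\coth\frac{\ln(U/m)}{4m},\qquad 1\le\frac{R_m(U)}{m^2}\le\coth\frac{\ln(U/m)}{4m}. \tag{3}
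$$

*Moreover, for every integer $k\ge1$,*

$$
D_{k+1}(U)\ge 1+k\coth\frac{\ln U}{4k}. \tag{4}
$$

**Proof.** The two terms of $\sum_j c_j$ that involve $a_0$ and $a_m$ add up to $U/(U-y_m)$. For $0<j<m$, the terms that involve $a_j$ are

$$\frac{y_j}{a_j-y_j}+\frac{y_{j+1}}{y_{j+1}-a_j}.$$

Their sum is smallest at $a_j=\sqrt{y_jy_{j+1}}$, where it equals the $j$th summand in (2). That summand is $\coth(\frac14\ln(y_{j+1}/y_j))$. Since $\coth$ is convex and decreasing on $(0,\infty)$, (4) follows.

The lower bounds in (3) follow from $c_j>1$. For the upper bounds, let $\rho=(U/m)^{1/m}$, $y_1=1$ and $y_{j+1}=\lceil\rho y_j\rceil$. By induction, $y_j\le j\rho^{j-1}$. The intervals $(y_j/\sqrt\rho,\,y_j\sqrt\rho)$ are therefore disjoint and lie in $(0,U)$. Each has cost $(\sqrt\rho+1)/(\sqrt\rho-1)=\coth(\frac14\ln\rho)$. Enlarge them to an $m$-partition. □

### 2.1. Choosing where to evaluate

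This subsection describes a preprocessing step that uses no queries. Fix $0<\eta\le1/2$ and let $\delta=\eta/12$.

Let $z_0$ be the larger of $\max_i p_i$ and the profit of the longest feasible prefix in order of decreasing $p_i/u_i$. It can be found in linear time by median selection. Since $f_i(x)\le p_ix/u_i$, the linear relaxation gives $z_0\le\mathrm{OPT}\le2z_0$, as in [8]. Call item $i$ *large* if $p_i>\delta z_0$, and *small* otherwise.

The first lemma adapts the classical rounding scheme of Ibarra and Kim [5] and Lawler [7].

**Lemma 1.** *In time $O(n\log(1/\eta))+\eta^{-O(1)}$ one can compute a list $\mathcal L_0$, and a list $\mathcal L_i$ for each large item $i$, with the following properties.*

1. *Each list consists of $O(1/\eta)$ feasible sets, and no set in $\mathcal L_i$ contains $i$.*
2. *For every feasible $S$, there is $S'\in\mathcal L_0$ with $u(S')\le u(S)$ and $p(S')\ge p(S)-5\delta z_0$. If $i\notin S$ is large, such a set also exists in $\mathcal L_i$.*
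3. *$\mathcal L_i=\mathcal L_0$ for all but $O(\eta^{-3})$ large items.*

**Proof.** A feasible set contains at most $2/\delta$ large items. Round their profits down to multiples of $\delta^2z_0$, which loses at most $2\delta z_0$ per feasible set. For each rounded profit, keep the $\lceil2/\delta\rceil+1$ items with smallest $u_i$. Call the $O(\delta^{-3})$ kept items the *core*.

The large items of a feasible set can be exchanged for core items with the same rounded profits and no greater total size. This remains true if the exchange must avoid one item that is not in the set. Dynamic programming finds a subset of the core of least size for each rounded total up to $2z_0$. Run it once on the whole core, and once with each core item deleted.

Next, order the small items by decreasing $p_i/u_i$. For integers $0\le j\le2/\delta$, let $\Gamma_j$ be the longest prefix of profit at most $j\delta z_0$. Let $S$ be a feasible set of small items and let $j=\lfloor p(S)/(\delta z_0)\rfloor$. Then $p(S)-2\delta z_0\le p(\Gamma_j)\le p(S)$, and the ordering implies $u(\Gamma_j)\le u(S)$.

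For each run of the dynamic program, form all feasible unions of one of its sets with some $\Gamma_j$. In each profit range $[l\delta z_0,(l+1)\delta z_0)$, keep one union of least size. This loses at most another $\delta z_0$. The run on the whole core gives $\mathcal L_0$, which also serves as $\mathcal L_i$ for large $i$ outside the core.

The core is found by binary search and selection, and the prefixes by recursive median splitting. Both take time $O(n\log(1/\delta))$. Prefixes are stored by pointers, so the remaining work is polynomial in $1/\delta$. □

Let $z$ be the largest of the following numbers:

- $z_0$;
- $p(S)$, for a listed set $S$;
- $p(S)+p_i$, for a large item $i$ and a set $S\in\mathcal L_i$ with $u(S)+u_i\le B$.

One binary search per item finds $z$ and a solution $\mathbf x^0$ of that value. Note that $p_i\le z$ for all $i$.

For a large item $i$, let $H_i$ be the least concave function on $[0,u_i]$ that lies on or above the points

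$$
(0,z),\qquad (u_i,\,z-p_i),\qquad (B-u(S),\,p(S))\quad\text{for } S\in\mathcal L_i \text{ with } 0<B-u(S)<u_i .
$$

This function is piecewise linear and nonincreasing, has integer breakpoints, and decreases by $p_i$ in total. Define

$$\Phi_i=f_i+H_i,\qquad V=\max\Big\{z,\ \max_{i\text{ large}}\ \max_{0\le x\le u_i}\Phi_i(x)\Big\}.$$

We will use three facts about $\Phi_i$.

- It equals $z$ at $0$ and at $u_i$.
- At an interior breakpoint $x=B-u(S)$ of $H_i$, it is the value of a feasible solution: fill $S$ and give $x$ to item $i$.
- It is convex on each linear piece of $H_i$, so its maximum on the piece is attained at an endpoint.

**Proposition 3.** $(1-\eta/2)\,\mathrm{OPT}\le V\le\mathrm{OPT}$.

**Proof.** The upper bound follows from the three facts. For the lower bound, take an optimal extreme point. It fills a set $S$, and gives an amount $0<x_i<u_i$ to at most one further item $i$. If there is no such item, or if it is small, the list $\mathcal L_0$ gives $z\ge\mathrm{OPT}-6\delta z_0$.

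Otherwise, take $S'\in\mathcal L_i$ as in Lemma 1, and let $x'=B-u(S')\ge x_i$. If $x'\ge u_i$, then $z\ge p(S')+p_i$. If $x'<u_i$, then $\Phi_i(x')\ge p(S')+f_i(x')$. In both cases $V\ge p(S')+f_i(x_i)\ge\mathrm{OPT}-5\delta z_0$. Finally, $6\delta z_0\le(\eta/2)\,\mathrm{OPT}$. □

The *gap* of a concave function on an interval is its largest height above its chord over that interval. Let $\gamma_i(a,b)$ be the gap of $H_i$ on $(a,b)$, with $\gamma_i(a,a)=0$. It is continuous in $a$ and $b$, and nondecreasing under inclusion of intervals.

The next two lemmas show that an improvement can hide only in an interval with a large gap, and that there are few such intervals.

**Lemma 2.** *Suppose that $z\le T<V=\max\Phi_i$. Then there is an interval $(a,b)\subseteq(0,u_i)$ on which $\Phi_i>T$ and for which $\gamma_i(a,b)\ge V-T$.*

**Proof.** Let $\Phi_i(x^*)=V$. Since $V>z$, the point $x^*$ is interior, so $f_i$ has a supporting line $\ell$ there. The function $\Psi=\ell+H_i$ is concave and continuous, satisfies $\Psi\le\Phi_i$, and equals $V$ at $x^*$. It is at most $z$ at $0$ and at $u_i$.

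Hence $\{\Psi>T\}$ is an interval $(a,b)$ with $\Psi(a)=\Psi(b)=T$. The gap of $\Psi$ on this interval is at least $V-T$. It equals the gap of $H_i$, because $\ell$ is affine. □

**Lemma 3.** *Suppose that $H_i$ has positive gaps $b_1,\dots,b_m$ on $m$ disjoint open intervals, numbered from right to left. Then there is an $m$-partition with $\sum_j b_jc_j\le p_i$.*

**Proof.** The function $G(y)=H_i(u_i-y)$ is concave and nondecreasing, with integer breakpoints. It can therefore be written as

$$
G(y)=G(0)+\Delta_0\,y+\sum_{w=1}^{u_i-1}\Delta_w\min\{y,w\},
$$

with all $\Delta_w\ge0$. Evaluating at $y=u_i$ gives $\sum_{w\ge1}w\Delta_w\le p_i$.

Let $(a,a')$ be the reflection of the $j$th interval. The gap of $\min\{y,w\}$ on $(a,a')$ is zero unless $w\in(a,a')$. In that case it equals

$$
\frac{(w-a)(a'-w)}{a'-a}=\frac{w}{c(w)},\qquad\text{where } c(w)=\frac{w}{w-a}+\frac{w}{a'-w}. \tag{5}
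$$

Gaps are subadditive, so $b_j\le\sum_{w\in(a,a')}w\Delta_w/c(w)$. In particular, $(a,a')$ contains an integer. Let $y_j$ be the one that minimizes $c(w)$. Then

$$b_j\,c(y_j)\le\sum_{w\in(a,a')}w\Delta_w .$$

Sum over $j$, and enlarge the intervals to an $m$-partition. The enlargement can only decrease the costs. □

We place evaluation points by a greedy sweep, extending the usual rule of taking the longest admissible chord. Given thresholds $0<\beta_1<\dots<\beta_s$, set $t_0=0$. For $l\ge1$, let $t_l$ be the largest $t\in[t_{l-1},u_i]$ such that

$$
\gamma_i(t_{l-r},t)\le\beta_r\qquad\text{for } r=1,\dots,\min\{s,l\}. \tag{6}
$$

The points $t_l<u_i$ with $l\ge1$ are the *nodes* of item $i$. All inequalities in (6) are strict at $t=t_{l-1}$. By continuity, the nodes are distinct, and at each node some inequality in (6) is tight.

**Lemma 4.** *Let $s\le N=O(1/\eta)$, and suppose that every large item has at most $\eta^{-O(1)}$ nodes. After preprocessing in time $O(n\log(1/\eta))+\eta^{-O(1)}$, the nodes $t_l$ of a given item with $l$ in a given residue class modulo $N$ can be listed, together with the values $H_i(t_l)$. The listing takes time $O(\log(1/\eta))$, plus $O(1)$ per node.*

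**Proof.** For $a<t$, we have $\gamma_i(a,t)\le\beta$ if and only if

$$
H_i(t)\ge H_i(a)+(t-a)\max_w\frac{H_i(w)-H_i(a)-\beta}{w-a}. \tag{7}
$$

Here $w$ may range over any nonempty set of points of $(a,u_i]$ that includes all breakpoints in $(a,t)$. Indeed, points $w\ge t$ impose no condition, by concavity. Each node is thus found by intersecting $H_i$ with at most $s$ lines. This handles the core items in time $\eta^{-O(1)}$.

The other large items share $\mathcal L_0$. Sort the points defined by $\mathcal L_0$, together with $(0,z)$, by abscissa, and precompute the upper hull of each prefix. For item $i$, binary searches find the left endpoint $v$ of the last linear piece of $H_i$. On $[0,v]$, the function $H_i$ is the hull of the prefix ending at $v$. By monotonicity of gaps, the nodes smaller than $v$ depend only on $v$. Compute them once for each of the $O(1/\eta)$ values of $v$ that occur, and store them by residue.

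Since $H_i$ is linear on $[v,u_i]$, the inequalities in (6) with $t_{l-r}\ge v$ hold automatically. Hence at most $s$ nodes lie in $[v,u_i)$, and each residue class has at most one candidate index $l$ there. In the remaining inequalities, use (7) with $w$ ranging over the breakpoints in $(a,v]$. The resulting lines depend only on $v$ and $l$, so we can precompute their upper envelope. One binary search intersects this envelope with the last piece of $H_i$ and gives $t_l$. □

By (7), each node is a fractional linear function of an earlier $t_l$. For rational data, the nodes therefore have polynomial encoding length.

### 2.2. A deterministic algorithm

The first algorithm uses one threshold and queries every node.

> **Algorithm 1.** Compute $\mathbf x^{\mathrm{det}}$.
>
> 1. Compute the nodes of each large item, with $s=1$ and $\beta_1=\epsilon z/(1-\epsilon)$.
> 2. Query $f_i$ at every node of every large item $i$.
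> 3. If no node has $\Phi_i>z$, return $\mathbf x^0$.
> 4. Otherwise, take a node with the largest value of $\Phi_i$. Evaluate $\Phi_i$ at both ends of a linear piece of $H_i$ that contains it, and return the solution associated with the better end.

In Step 4, the better end has value greater than $z$. It is therefore an interior breakpoint, and it does define a solution. The algorithm takes only $\epsilon$ and $\eta$ as parameters, and never computes $D_m(U)$.

**Theorem 1.** *Let $k\ge0$ be an integer and let $0<\eta\le\epsilon\le1/2$. Suppose that*

$$\epsilon\ge\frac1{1+D_{k+1}(U)}.$$

*Then $F(\mathbf x^{\mathrm{det}})\ge(1-\epsilon-\eta)\,\mathrm{OPT}$. Algorithm 1 makes at most $kn+2$ queries and runs in time $O(n(k+\log(1/\eta)))+\eta^{-O(1)}$.*

**Proof.** Suppose that item $i$ has at least $m$ nodes. The gaps on $(t_0,t_1),\dots,(t_{m-2},t_{m-1})$ equal $\beta_1$. The gap on $(t_{m-1},u_i)$ exceeds $\beta_1$, because $t_m<u_i$. Lemma 3 gives

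$$
p_i>\beta_1D_m(U). \tag{8}
$$

The hypothesis on $\epsilon$ gives $\beta_1D_{k+1}(U)\ge z\ge p_i$. So no item has more than $k$ nodes, which proves the query bound. Since $D_m(U)\ge m$, inequality (8) also bounds the number of nodes by $1/\epsilon\le1/\eta$. The running time follows from Lemmas 1 and 4, with $N=1$.

Let $T$ be the largest of $z$ and the values of the $\Phi_i$ at the nodes. The returned solution has value at least $T$. If $T<V$, the interval in Lemma 2 contains no node of its item, so it lies within some $(t_{l-1},t_l)$. In all cases, therefore,

$$
V-T\le\beta_1. \tag{9}
$$

Since $z\le T$, this gives $T\ge(1-\epsilon)V$. Proposition 3 completes the proof. □

### 2.3. A randomized algorithm

The second algorithm computes a finer sequence of nodes and queries every $N$th one, from a random start. This way of sampling is due to Madow [9]. The thresholds are chosen so that the expected loss is balanced across intervals of all sizes.

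> **Algorithm 2.** Compute $\mathbf x^{\mathrm{rand}}$.
>
> 1. Let $N=\lceil2/\eta\rceil$. Define the nodes using the thresholds $\beta_r=\epsilon z/(1-\epsilon-r/N)$, for the integers $1\le r<(1-\epsilon)N$.
> 2. Independently for each large item $i$, draw $\sigma_i$ uniformly from $\{1,\dots,N\}$. Query $f_i$ at the nodes $t_l$ with $l\equiv\sigma_i\pmod N$.
> 3. If no queried node has $\Phi_i>z$, return $\mathbf x^0$.
> 4. Otherwise, select an item $i$ whose queried node has the largest value of $\Phi_i$. Query $f_i$ at all interior breakpoints of $H_i$, and return the best associated solution.

**Theorem 2.** *Let $\kappa\ge0$ be real and let $0<\eta\le\epsilon\le1/2$. Suppose that*

$$\epsilon\ge\max_{1\le m<U}\frac{m-\kappa}{m+R_m(U)}.$$

*Then $\mathbb E[F(\mathbf x^{\mathrm{rand}})]\ge(1-\epsilon-\eta)\,\mathrm{OPT}$. Algorithm 2 makes at most $\kappa n+O(1/\eta)$ queries in expectation and runs in time $O(n(\kappa+\log(1/\eta)))+\eta^{-O(1)}$.*

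**Proof.** We first count queries. Let $t_L$ be a node of item $i$. Follow tight inequalities of (6) backwards from $t_L$ to $t_0$. This yields $m$ disjoint intervals with gaps $\beta_{r_1},\dots,\beta_{r_m}$, where $\sum_jr_j=L$.

By Lemma 3, we have $m<U$, and some $m$-partition satisfies $\sum_j\beta_{r_j}c_j\le z$. The Cauchy–Schwarz inequality then gives

$$\sum_j\frac z{\beta_{r_j}}\ge\Big(\sum_j\sqrt{c_j}\Big)^2\ge R_m(U).$$

By the definition of the thresholds,

$$
\frac LN=\sum_{j=1}^m\Big(1-\epsilon-\frac{\epsilon z}{\beta_{r_j}}\Big)\le m-\epsilon\big(m+R_m(U)\big)\le\kappa .
$$

Each item thus has at most $\kappa N$ nodes, and each node is queried with probability $1/N$. Step 4 adds $O(1/\eta)$ queries. Since $R_m(U)\ge m^2$, the same display gives $L\le N/(4\epsilon)$. So Lemma 4 applies, and the running time follows.

We next bound the loss. If $V=z$, the output has value $V$. Otherwise, fix an item $i$ with $\max\Phi_i=V$, and condition on the draws for all other items. Let $T$ be the largest of $z$ and the values at their queried nodes. The output has value at least $T$, so we may assume that $T<V$.

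Let $J$ be the interval given by Lemma 2, and suppose that it contains exactly $r-1$ nodes of item $i$, where $r\ge1$. These nodes have consecutive indices, so $J\subseteq(t_{l-r},t_l)$ for some $l\ge r$. One of them is queried with probability $\min\{1,(r-1)/N\}$. In that event Step 4 selects item $i$, and the output has value $V$. The conditional expected loss, as a fraction of $V$, is therefore at most

$$
\max\Big\{0,\,1-\frac{r-1}N\Big\}\cdot\frac{V-T}{V}. \tag{10}
$$

If $r\ge(1-\epsilon)N$, the first factor is at most $\epsilon+1/N$. Otherwise, (6) and Lemma 2 give $V-T\le\beta_r$. Since $T\ge z$,

$$
\frac{V-T}V\le\frac{\beta_r}{z+\beta_r}=\frac{\epsilon}{1-r/N}.
$$

In both cases, (10) is at most $\epsilon+1/N\le\epsilon+\eta/2$. Removing the conditioning and applying Proposition 3 completes the proof. □

### 2.4. Matching lower bounds

We now show that the conditions on $\epsilon$ in Theorems 1 and 2 cannot be weakened. The bounds allow fully adaptive queries and unlimited computation. We use the standard method of hiding a local perturbation from the algorithm, see [12], on instances that make Lemma 3 tight.

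**Theorem 3.** *Consider the instances with $n$ items and $B=U$.*

*(i) Let $0\le k\le U-2$ be an integer and let $0<\tau\le1$. Suppose that $M=\frac{\tau n}{k+1}-(k+1)$ is positive. A deterministic algorithm that always makes at most $(k+1-\tau)n$ queries has worst-case ratio at most*

$$\Big(1+\frac1M\Big)\frac{D_{k+1}(U)}{1+D_{k+1}(U)}.$$

*(ii) Let $1\le m<\min\{U,n\}$ and $0\le\epsilon<1$. Suppose that a randomized algorithm has expected value at least $(1-\epsilon)\,\mathrm{OPT}$ on every instance. Then on some instance its expected number of queries is at least*

$$(n-m)\Big(m-\epsilon\big(m+R_m(U)\big)\Big)-R_m(U).$$

**Proof.** Fix an $m$-partition and positive numbers $b_j$ with $\sum_jb_jc_j=1$. Let

$$
\Delta_j=\frac{b_jc_j}{y_j},\qquad G(y)=\sum_{j=1}^m\Delta_j\min\{y,y_j\}.
$$

Then $G$ is concave and nondecreasing, with $G(0)=0$ and $G(U)=1$. Its only breakpoint in $(a_{j-1},a_j)$ is $y_j$. By (5), its gap on that interval is $b_j$, attained at $y_j$.

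The *base instance* has two kinds of items.

- There are $m$ *linear items*. The $j$th has upper bound $y_j-y_{j-1}$, where $y_0=0$, and slope $\sum_{l\ge j}\Delta_l$. The best value they can obtain from capacity $y$ is $G(y)$.
- There are $n-m$ *main items*. Each has upper bound $U$ and utility $\varphi(x)=1-G(U-x)$.

The function $\varphi$ is convex with $\varphi(0)=0$, so it is superadditive. If the main items receive $X$ in total, the objective value is at most $\varphi(X)+G(U-X)=1$.

Let $G_j$ be obtained from $G$ by replacing it with its chord on $[a_{j-1},a_j]$, and let $\varphi_j(x)=1-G_j(U-x)$. This function is convex and nondecreasing, has the same endpoint values as $\varphi$, and differs from $\varphi$ only on

$$J_j=(U-a_j,\,U-a_{j-1}).$$

*Instance $(i,j)$* is the base instance with the utility of main item $i$ changed to $\varphi_j$. Its optimal value is at least $\varphi_j(U-y_j)+G(y_j)=1+b_j$. On the other hand, $\varphi_j-\varphi\le b_j$, and $\varphi_j(x)\le x/U$ by convexity. So every feasible $\mathbf x$ has value at most

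$$
1+\min\{b_j,\ x_i/U\} \tag{11}
$$

on instance $(i,j)$. A run on this instance coincides with the run on the base instance, unless the latter queries item $i$ in $J_j$.

(i) Let $m=k+1$. Take a partition that attains $D=D_m(U)$, and set every $b_j=1/D$. On the base instance, at most $n-\tau n/(k+1)$ items receive more than $k$ queries. Hence at least $M$ main items receive at most $k$ queries. One of them, say $i$, is allocated $x_i\le U/M$.

The $k+1$ intervals $J_j$ are disjoint, so one of them contains no query to item $i$. The algorithm returns the same solution on the corresponding instance $(i,j)$. By (11), its ratio there is at most $(1+1/M)/(1+1/D)$.

(ii) Take a partition that attains $R=R_m(U)$, and set $b_j=1/\sqrt{c_jR}$. Then $\sum_jb_jc_j=1$ and $\sum_j1/b_j=R$. Let $(n-m)\pi_j$ be the expected number of queries to main items at points of $J_j$, on the base instance.

Fix the random choices of the algorithm, and let $\mathbf x$ be its output on the base instance. By (11), its value on instance $(i,j)$ is at most $1+b_j$ if the base run queries item $i$ in $J_j$. Otherwise it is at most $1+x_i/U$. Averaging over the random choices and over the main items $i$ gives

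$$
(1-\epsilon)(1+b_j)\le1+b_j\pi_j+\frac1{n-m}.
$$

Thus $\pi_j\ge1-\epsilon-\big(\epsilon+\frac1{n-m}\big)/b_j$. Sum over $j$ and multiply by $n-m$. □

Fix $U$ and let $n\to\infty$. By Theorems 1–3, the supremum of the ratios attainable deterministically with $kn+o(n)$ queries, and the supremum of the expected ratios attainable with $\kappa n+o(n)$ expected queries, are respectively

$$
\frac{D_{k+1}(U)}{1+D_{k+1}(U)}\qquad\text{and}\qquad 1-\max_{1\le m<U}\frac{m-\kappa}{m+R_m(U)}.
$$

This holds for integers $0\le k<U-1$ and reals $0\le\kappa<U-1$. With $U-1$ queries per item, one can simply evaluate each utility at every integer. We close the section with two consequences.

**Corollary 1.** *Suppose that the $u_i$ are unrestricted. Let $k$ and $2\kappa$ be nonnegative integers, and fix $\eta>0$.*

*(i) The ratio $\frac{k+1}{k+2}-\eta$ is attainable deterministically in linear time with $kn+2$ queries. For no fixed $\tau>0$ can a deterministic algorithm with $(k+1-\tau)n$ queries guarantee a constant ratio above $\frac{k+1}{k+2}$ for all large $n$.*

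*(ii) The expected ratio $\frac{4\kappa+1}{4\kappa+2}-\eta$ is attainable in linear time with $\kappa n+O(1/\eta)$ expected queries. No algorithm with $\kappa n+o(n)$ expected queries can guarantee a constant expected ratio above $\frac{4\kappa+1}{4\kappa+2}$ for all large $n$.*

**Proof.** By (3), $D_m(U)\ge m$ and $R_m(U)\ge m^2$, and both bounds are approached as $U\to\infty$. Part (i) now follows from Theorems 1 and 3, after decreasing $\eta$ if necessary.

For part (ii), the inequality $\frac{m-\kappa}{m(m+1)}\le\frac1{4\kappa+2}$ is equivalent to $(m-2\kappa)(m-2\kappa-1)\ge0$. This holds for every positive integer $m$, with equality at $m=2\kappa+1$. Apply Theorems 2 and 3. □

**Corollary 2.** *Let $0<\epsilon\le1/30$ and $Q=\min\{1/\epsilon,\sqrt{\ln U/\epsilon}\}$. A $(1-\epsilon)$-approximation can be computed deterministically with $O(nQ)$ queries, in time $O(nQ)+\epsilon^{-O(1)}$. If $U\ge1/\epsilon$ and $n\ge3/\epsilon$, every randomized algorithm with expected ratio $1-\epsilon$ makes at least $nQ/80$ expected queries on some instance.*

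**Proof.** Let $k=\lceil2Q\rceil$. Since $\coth x\ge\max\{1,1/x\}$, inequality (4) gives

$$D_{k+1}(U)\ge\max\{k,\ 4k^2/\ln U\}\ge2/\epsilon .$$

Apply Theorem 1 with both parameters equal to $\epsilon/2$, and note that $\log(1/\epsilon)=O(Q)$.

For the lower bound, the hypotheses give $Q\ge10$. Let $m=\lfloor Q/10\rfloor$, so that $m\ge Q/20$. We have $m\le\sqrt{U\ln U}\le U^{3/4}$. Together with (3) and $\coth x\le1+1/x$, this gives

$$
\epsilon\big(m+R_m(U)\big)\le m\Big(\epsilon+\epsilon m+\frac{16\,\epsilon m^2}{\ln U}\Big)\le\frac m2 .
$$

In particular, $R_m(U)\le m/(2\epsilon)$. By Theorem 3(ii), the expected number of queries is at least $\frac m2(n-m-1/\epsilon)\ge nm/4$. □

The running time in Corollary 2 is thus also optimal up to a constant factor, provided that $U\ge1/\epsilon$ and $n$ exceeds a fixed polynomial in $1/\epsilon$.

## 3. Application: the market price under technology subsidies

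In the model of [8], a planner divides a budget $B$ among $n$ firms that compete in quantities, giving at most $u_i$ to firm $i$. Subsidies $\mathbf x$ lead to the equilibrium price

$$
P(\mathbf x)=\alpha\mu\Big(\mu+\sum_{i=1}^n\frac1{g_i(x_i)}\Big)^{-1},
$$

where $\alpha,\mu>0$ are demand parameters. The function $g_i$ is the sum of $1/\mu$ and the positive marginal cost coefficient of firm $i$. Under the assumptions of [8], the function $f_i=1/g_i$ is convex and nondecreasing, and its values lie in $(0,\mu)$.

We write (TSAP) for the problem of minimizing $P$ when the $f_i$ are arbitrary functions with these three properties. In particular, we do not require differentiability. The reduction in [8] turns the $1/2$-approximation into a price within a factor $2$ of the optimum. Using the bound $f_i<\mu$ gives the following sharp result.

**Theorem 4.** *Let $0\le k\le U-2$ be an integer and let $D=D_{k+1}(U)$.*

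*(i) Let $0<\eta\le\epsilon\le1/2$ with $\epsilon\ge1/(2D)$. A solution of (TSAP) with price within a factor $(1+\epsilon)(1+\eta)$ of the optimum can be computed deterministically with $kn+2$ queries, in the time stated in Theorem 1.*

*(ii) Let $\tau$ and $M$ be as in Theorem 3(i). No deterministic algorithm with at most $(k+1-\tau)n$ queries guarantees a factor smaller than $(2+1/D)/(2+1/M)$.*

**Proof.** (i) Let $K=\mu+\sum_if_i(0)$, and normalize the utilities as in Remark 1. The price is then $\alpha\mu/(K+F(\mathbf x))$. Run Algorithm 1 with the threshold $\beta_1=\epsilon(\mu+z)$.

Since $p_i\le\min\{\mu,z\}$, we have $\beta_1D\ge(\mu+z)/2\ge p_i$. By (8), each firm has at most $k$ nodes, and also at most $1/\epsilon$. By (9) and $z\le T$,

$$K+V\le K+T+\epsilon(\mu+z)\le(1+\epsilon)(K+T).$$

Proposition 3 gives $K+\mathrm{OPT}\le(1+\eta)(K+V)$. The returned solution has value at least $T$, and the claim follows.

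(ii) The utilities in the proof of Theorem 3(i) take values in $[0,1]$. For small $\zeta>0$, replace each utility $f$ by $\zeta+(\mu-2\zeta)f$, which gives instances of (TSAP). The same argument produces one on which the ratio of prices is at least

$$
\frac{\mu+n\zeta+(\mu-2\zeta)(1+1/D)}{\mu+n\zeta+(\mu-2\zeta)(1+1/M)}.
$$

Let $\zeta\to0$. □

For large $n$, the best deterministic price factor with $k$ assessments per firm is therefore $1+1/(2D_{k+1}(U))$, up to an arbitrarily small loss. When the upper bounds are unrestricted, it is $(2k+3)/(2k+2)$. This equals $3/2$ with no assessments and $5/4$ with one.

As an illustration, take $U=1.5\times10^9$, the size in dollars of the vaccine budget discussed in [8]. Inequality (4) gives $D_{17}(U)>50$. Sixteen assessments per firm, and two more in total, then bring the price within a factor $1.01(1+\eta)$ of the optimum, whatever the number of firms.

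## References

[1] R.E. Burkard, H.W. Hamacher, G. Rote, Sandwich approximation of univariate convex functions with an application to separable convex programming, Naval Res. Logist. 38 (1991) 911–924.

[2] L. Chen, J. Lian, Y. Mao, G. Zhang, From convolution to knapsack approximation, arXiv:2611.22809, 2026.

[3] N. Goldberg, M. Poss, Y.N. Marmor, Robust extensible bin packing and a convex knapsack problem, arXiv:2510.23765, version of October 2026.

[4] N. Halman, D. Klabjan, C.-L. Li, J. Orlin, D. Simchi-Levi, Fully polynomial time approximation schemes for stochastic dynamic programs, in: Proceedings of the Nineteenth Annual ACM–SIAM Symposium on Discrete Algorithms, 2008, pp. 700–709.

[5] O.H. Ibarra, C.E. Kim, Fast approximation algorithms for the knapsack and sum of subset problems, J. ACM 22 (1975) 463–468.

[6] S. Kovalev, Approximation issues of fractional knapsack with penalties: a note, 4OR 20 (2022) 209–216.

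[7] E.L. Lawler, Fast approximation algorithms for knapsack problems, Math. Oper. Res. 4 (1979) 339–356.

[8] R. Levi, G. Perakis, G. Romero, A continuous knapsack problem with separable convex utilities: Approximation algorithms and applications, Oper. Res. Lett. 42 (2014) 367–373.

[9] W.G. Madow, On the theory of systematic sampling, II, Ann. Math. Statist. 20 (1949) 333–354.

[10] T.L. Magnanti, D. Stratila, Separable concave optimization approximately equals piecewise-linear optimization, arXiv:1201.3148, 2012.

[11] E. Malaguti, M. Monaci, P. Paronuzzi, U. Pferschy, Integer optimization with penalized fractional values: The knapsack case, European J. Oper. Res. 273 (2019) 874–888.

[12] A.S. Nemirovski, D.B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, 1983.
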